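# Harmonic Retrieval from an Arbitrary Sample Set: Aliasing Is the Only Obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $K$ off-grid frequencies from samples on a prescribed set $\Omega\subseteq\{1,\dots,N\}$. Nothing is assumed about $\Omega$. The frequencies are independent and uniform, with no separation imposed. Let $D(\Omega)$ be the least number of samples whose deletion leaves the rest in one residue class. We give a polynomial-time reweighting method that recovers all the frequencies whenever $K\le D(\Omega)/\mathrm{polylog}\,N$. It uses polylogarithmically many snapshots, each accurate to polylogarithmically many bits. With these resources, no method can recover more than $(D(\Omega)+1)\,\mathrm{polylog}\,N$ frequencies. Thus one arithmetic quantity determines, up to logarithmic factors, how many sources any sparse linear array can resolve.

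## 1. Introduction

Mixtures of complex sinusoids arise in radar, sonar, spectroscopy and imaging. Often only some of the equally spaced samples are available, and the hardware dictates which ones. When the samples are drawn at random, atomic norm minimization [2] and Hankel matrix completion [3] recover a nearly linear number of separated or incoherent components. Recent work such as [4] treats Gaussian measurements without separation. Bokaei et al. [1], building on [5], proposed weight matrices that adapt the recovery to the sample set at hand. Their theorem still draws the samples at random, and a fixed set is treated heuristically as a typical draw. This leaves open how many sources a *given* sample set can resolve, and whether computable weights attain that number.

Results for fixed measurement matrices do not settle the question. Average-case guarantees for convex recovery need low coherence or a related condition [6, 7]. MUSIC [8] needs at least $K$ snapshots. The guarantees for its rank-deficient extensions [9] and for sparse Bayesian learning [10] use restricted isometry or Kruskal rank conditions. Arbitrary finite dictionaries with random supports are treated in [11], for prediction error and with polynomial losses in $K$. Generic identifiability from exact data is a classical subject [12], but gives no precision or running-time bounds.

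*Contributions:* We determine the number of resolvable sources for every sample set, up to polylogarithmic factors. The bound is nearly linear in $D(\Omega)$, so it covers the range in which many random sources lie within a beamwidth of one another. The main new ingredient is Lemma 3. It shows that projecting out any $u$ dimensions makes only a fraction $u\,\mathrm{polylog}(N)/D(\Omega)$ of the frequencies ambiguous.

**Note well:** Unlike [1], we use more than one snapshot, and the single-snapshot problem remains open. The tolerated noise is quasi-polynomially small and the logarithmic exponents are large. The results are asymptotic, and we report no simulations.

*Organization:* Section 2 defines the aliasing distance and Section 3 the signal model. Section 4 describes the method, Section 5 states the guarantees, and Section 6 concludes. The theorems are proved in the appendices and the lemmas in the supplementary material.

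*Notations:* We write $[N]=\{1,\dots,N\}$ with $N\ge2$, $\mathbb T=\mathbb R/\mathbb Z$ and $\mathrm e(x)=e^{2\pi ix}$. On $\mathbb T$, $|x|$ is the distance to $0$ and $\mathsf m$ is Lebesgue measure. The orthogonal projector onto $U$ is $\mathbf P_U$, and $\mathrm{vol}(\mathbf X)=\det(\mathbf X^{\mathsf H}\mathbf X)^{1/2}$. The letter $C$ denotes absolute constants. Operations are counted in real arithmetic, with elementary functions and roots of univariate polynomials as primitives.

## 2. Aliasing distance

If all samples lie in one class modulo $q\ge2$, the frequencies $f$ and $f+1/q$ cannot be distinguished. We measure how far a sample set is from this situation.

**Definition 1.** The *aliasing distance* of $\Omega\subseteq[N]$ is
$$D=D(\Omega)=\min_{q\ge2,\ r\in\mathbb Z}\big|\Omega\setminus(r+q\mathbb Z)\big|.$$

It suffices to test primes $q\le N$. With $M=|\Omega|$, we have the following examples.

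- Consecutive samples have $D=\lfloor M/2\rfloor$.
- The squares $1,4,\dots,M^2$ have $D\ge M/3-2$, although their beam pattern has sidelobes of constant height.
- If $6\mid N$, the non-multiples of $3$ have $D=M/2$. On this set the sinusoids at $f$, $f+\frac13$ and $f+\frac23$ are linearly dependent, so worst-case recovery fails already for $K=2$.
- Any set of even numbers together with $d$ odd numbers has $D\le d$.

**Definition 2.** The *steering vector* is $\mathbf a(x)=N^{-1/2}(\mathrm e(nx))_{n\in\Omega}$. Its *weighted score* with respect to $\boldsymbol\Sigma\succeq\mathbf I$ is
$$\mu(x)=\mathbf a(x)^{\mathsf H}\boldsymbol\Sigma^{-1}\mathbf a(x).$$
The *leverage scores* of a subspace $W$ are the diagonal entries of $\mathbf P_W$.

Note that $\|\mathbf a\|\le1$ and that the derivative satisfies $\|\dot{\mathbf a}\|\le2\pi N$. Also $\mathbf a(x+\xi)=\mathbf E_\xi\mathbf a(x)$, where $\mathbf E_\xi=\mathrm{diag}(\mathrm e(n\xi))$.

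## 3. Signal Model

Let $f_1,\dots,f_K$ be independent and uniform on $\mathbb T$, with $K\ge1$. We observe
$$\tilde y^{(\ell)}_n=\sum_{k\in[K]}b_k^{(\ell)}\mathrm e(nf_k)+e_n^{(\ell)},\qquad n\in\Omega,\quad \ell\in[L].\tag{1}$$
Given the frequencies and all earlier snapshots, the amplitudes of each snapshot are independent and satisfy
$$\mathbb E\,b_k=0,\qquad \mathbb E|b_k|^2=p_k\in[p,1],\qquad \mathbb E|b_k|^4\le3p_k^2 .$$
This includes Gaussian and constant-modulus sources. Subject to this, the noise is arbitrary with $|e_n^{(\ell)}|\le\eta$.

We know $p$ and a target accuracy $\Delta\in(0,1]$, but not $K$ or the powers $p_k$. Put
$$\Lambda=\log\frac{10N}{p\Delta},\qquad \mathbf R=\sum_kp_k\mathbf a(f_k)\mathbf a(f_k)^{\mathsf H},\qquad \rho(\mathbf u)=(\mathbf u^{\mathsf H}\mathbf R\mathbf u)^{1/2}.$$

## 4. Weighted Harmonic Retrieval

With $L\ll K$, the snapshots do not span the signal subspace. They do allow us to estimate the output level $\rho(\mathbf u)$ of many filters at once. To *measure* a batch of filters at accuracy $\gamma$, take $C\Lambda$ groups of $C\gamma^{-2}$ unused snapshots. Let $\hat\rho(\mathbf u)$ be the median over the groups of the root mean square of $N^{-1/2}\mathbf u^{\mathsf H}\tilde{\mathbf y}^{(\ell)}$.

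### 4.1. Adjusting the Weight Matrix

The following routine lowers the scores of the sources while increasing $\det\boldsymbol\Sigma$ slowly. It uses the statistic of sparse Bayesian learning [13], with a schedule in the style of [14].

The input is $\boldsymbol\Sigma_0\succeq\mathbf I$ and $\tau\le e^{-10}$. Set
$$\gamma=1/\log(e/\tau),\qquad H=\lceil\log_{1+\gamma}(1/\tau)\rceil,\qquad \theta_h=\tau(1+\gamma)^{H-h}.$$
Start from $\boldsymbol\Sigma=\boldsymbol\Sigma_0$ and perform the following *phase* for $h=1,\dots,H$.

1. Let $\mathbf w(x)=\boldsymbol\Sigma^{-1/2}\mathbf a(x)/\sqrt{\mu(x)}$. Choose a finite $\mathcal N\subset\mathbb T$ such that $\mathbf w(\mathcal N)$ is a $\gamma$-net of $\mathbf w(\mathbb T)$.
2. Set $v_x=\gamma^2/(|\mathcal N|\mu(x))$ for $x\in\mathcal N$, and add $\sum_xv_x\mathbf a(x)\mathbf a(x)^{\mathsf H}$ to $\boldsymbol\Sigma$.
3. Repeat $\lceil\log_{1+\gamma}(4|\mathcal N|/\gamma^2)\rceil$ times: measure the current filters $\mathbf u_x=\boldsymbol\Sigma^{-1}\mathbf a(x)/\sqrt{\mu(x)}$, and *flag* those with $\hat\rho(\mathbf u_x)\ge(1-\gamma/4)\sqrt{\theta_h}$. For every flagged $x$, add $\gamma v_x\mathbf a(x)\mathbf a(x)^{\mathsf H}$ to $\boldsymbol\Sigma$ and multiply $v_x$ by $1+\gamma$.

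For $\mathcal N$, take $0$ and all points where a nonconstant real coordinate of $\mathbf w$ is a multiple of $\gamma/\sqrt{2M}$. These are roots of trigonometric polynomials of degree at most $2N$. Hence $|\mathcal N|\le(N/\gamma)^C$, however ill-conditioned $\boldsymbol\Sigma$ is.

### 4.2. Extracting the Frequencies

Let $C_0$ be a large absolute constant. Choose $\Theta\in[C_0\Lambda^5,C_0\Lambda^5+1]$ with $e^\Theta$ an integer, and set
$$\sigma=e^{-\Theta},\quad \omega=e^{-1000\Theta^2},\quad S=\lfloor\log_2N\rfloor+1,\quad \tau_i=\omega^{S+3-i},\quad \Delta_i=\sqrt{\sigma\tau_{i+1}} .$$
Start with an empty list $F$ and perform the following *stage* for $i=1,\dots,S$.

1. Run Section 4.1 with $\tau=\tau_i$ and $\boldsymbol\Sigma_0=\mathbf I+(4N/\tau_i)\sum_{\phi\in F}\mathbf a(\phi)\mathbf a(\phi)^{\mathsf H}$.
2. Form the *candidate set* $\mathcal C=\{x:\mu(x)\le\tau_i/p\}$, and pick one point $\phi$ in each of its components.
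3. For each such $\phi$, the set $\{x\in\mathcal C:|x-\phi|\ge2\Delta_i\}$ consists of at most $2N$ closed arcs $I$, possibly single points. Form
$$\mathbf B=\sigma^{120}\mathbf I+\sum_I\operatorname*{avg}_{x\in I}\mathbf a(x)\mathbf a(x)^{\mathsf H},\qquad \mathbf u=\frac{\mathbf B^{-1}\mathbf a(\phi)}{\mathbf a(\phi)^{\mathsf H}\mathbf B^{-1}\mathbf a(\phi)} .$$
Measure these Capon filters [15] in one batch. *Accept* $\phi$ if $\mathbf u^{\mathsf H}\mathbf B\mathbf u\le\sigma^2$ and $\hat\rho(\mathbf u)\ge\sqrt p/2$.
4. Append the accepted points to $F$ one at a time, skipping any point within $\sigma^2$ of an existing entry.

## 5. Theoretical Guarantees and Main Results

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for every $\Omega\subseteq[N]$. Suppose that*
$$K\le D(\Omega)/\Lambda^{C},\qquad L\ge\Lambda^C,\qquad \eta\le e^{-\Lambda^C}.$$
*Then, with probability at least $1-1/N$, the final list can be ordered as $\hat f_1,\dots,\hat f_K$ with $|\hat f_k-f_k|\le\Delta$ for all $k$. The method uses $(N\Lambda)^C$ operations.*

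**Proof.** See Appendix A. ∎

**Corollary 1.** *On the same event, least squares with the frequencies $\hat f_k$ recovers all $N$ noiseless samples of each snapshot, with entrywise error at most $\Delta(1+\|\mathbf b^{(\ell)}\|_1)$.*

**Remark 1.** The method is the same for all sample sets. It never uses $D(\Omega)$ or searches for arithmetic structure in $\Omega$.

The next theorem shows that $D(\Omega)$ cannot be replaced by an essentially larger quantity.

**Theorem 2.** *Let the amplitudes be uniform on the unit circle, and let $0<\eta\le1$ and $\Delta\le1/(10K^2N)$. There is an admissible noise for which any estimator that recovers the frequencies within $\Delta$, with probability at least $1/2$, requires*
$$K\le2L\,D(\Omega)\log_2(4K/\eta)+2 .$$

**Proof.** See Appendix B. ∎

**Remark 2.** Take $p=1$, $K\le N$ and $\Delta=1/(10N^3)$, with $L$ and $\log(1/\eta)$ fixed large powers of $\log N$. The two theorems then match up to a polylogarithmic factor, for every $\Omega$. This is consistent with co-array methods [20], which resolve more sources by using many more snapshots.

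## 6. Conclusion

For random frequencies and few snapshots, the only obstruction to harmonic retrieval is that most samples fall in one residue class. High sidelobes, small Kruskal rank and the close pairs present in a random scene cost only logarithmic factors. Weights computed from the data attain this limit in polynomial time. It remains open whether one snapshot, or inverse-polynomial noise, is enough.

## Appendix A. Proof of Theorem 1

By the choice of $C$, we may assume $2K\Theta^6\le D$ and $\eta\le\tau_1$. We take $C_0$ so large that every factor of size at most $C(N\Theta/p\Delta)^{10}$ below is less than $\sigma^{-1/4}$, and we use this without comment. All subsets of tori that we measure are semialgebraic in trigonometric coordinates.

The method measures $(N\Lambda)^{O(1)}$ filters in $\Lambda^{O(1)}$ batches, which gives the resource bounds. Each filter is fixed before its snapshots are drawn. Every linear combination $X$ of the amplitudes satisfies $\mathbb E|X|^4\le3(\mathbb E|X|^2)^2$. Apply Chebyshev's inequality within groups, Hoeffding's inequality across groups, and a union bound. With probability at least $1-1/(2N)$, all measurements satisfy
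$$|\hat\rho(\mathbf u)-\rho(\mathbf u)|\le\tfrac\gamma{20}\rho(\mathbf u)+\eta\|\mathbf u\|.\tag{A.1}$$

### A.1. Some relevant lemmas

**Lemma 1.** *Assume (A.1) and $\eta\le\gamma\sqrt\tau/20$, and let $\mu_0$ be the score for $\boldsymbol\Sigma_0$. The output of Section 4.1 satisfies $p_k\mu(f_k)\le\tau$ for all $k$, and*
$$\log\det(\boldsymbol\Sigma_0^{-1}\boldsymbol\Sigma)\le2+(1+4\gamma)\sum_k\min\{1/\gamma,\ \mu_0(f_k)/\tau\}.$$

**Lemma 2.** *With probability at least $1-1/(10N)$, the smallest singular value obeys*
$$s_{\min}\big[\mathbf a(f_1),\dots,\mathbf a(f_K),\dot{\mathbf a}(f_1),\dots,\dot{\mathbf a}(f_K)\big]\ge\sigma .\tag{A.2}$$

For a subspace $U\subseteq\mathbb C^\Omega$, define the *ambiguity set*
$$Z_U=\big\{x:\ \mathrm{dist}(\mathbf a(x)-c\,\mathbf a(x'),U)\le\sigma^3\ \text{ for some }|x'-x|\ge\sigma^2,\ |c|\le\sigma^{-3}\big\}.$$

**Lemma 3.** *Every subspace $U$ satisfies $\mathsf m(Z_U)\le2\Theta^6\dim U/D$.*

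Given $\phi_1,\dots,\phi_j\in\mathbb T$, a *relation* is an inequality
$$\Big\|c_0\mathbf a(x)+\sum_{l\le j}c_l\mathbf a(\phi_l)+\sum_k\alpha_k\mathbf a(f_k)\Big\|\le\sigma^{60},\qquad c_0\in\{0,1\},\quad |c_l|\le1.\tag{A.3}$$
It *implicates* source $k$ if $|\alpha_k|\ge\sigma^3$ and $|x-f_k|\ge\sigma^2$. When $c_0=0$, the point $x$ is arbitrary.

**Lemma 4.** *Outside an event of probability $3\sigma$, (A.2) implies the following. For all $0\le j\le K$ and all $\phi_1,\dots,\phi_j$, at most $150\Theta j$ sources are implicated by some relation.*

The lemmas are proved in Supplementary Sections II–V. We now assume (A.1), (A.2) and the conclusion of Lemma 4, which together hold with probability at least $1-1/N$.

### A.2. Every accepted point is correct

By Lemma 1, every source is a candidate at every stage. We use the Kós–Erdélyi inequality [18] in the following form: an $M$-term exponential sum $g$ with real frequencies satisfies $\sup_I|g|^2\le8M^2\operatorname{avg}_I|g|^2$ on every interval $I$.

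If $\mathbf u^{\mathsf H}\mathbf B\mathbf u\le\sigma^2$, then $\|\mathbf u\|\le\sigma^{-59}$, and $|\mathbf u^{\mathsf H}\mathbf a(x)|\le3N\sigma$ for all candidates with $|x-\phi|\ge2\Delta_i$. If no source lies within $2\Delta_i$ of $\phi$, it follows that $\rho(\mathbf u)\le3N^{3/2}\sigma$. By (A.1), $\phi$ is then rejected.

By (A.2), distinct sources are at least $\sigma/(2\pi N)$ apart. Since $\Delta_i$ increases with $i$ and $\Delta_i\le\omega$, the entries of $F$ after stage $i$ correspond to distinct sources, each within $2\Delta_i$.

### A.3. Each stage finds half of the missing sources

Fix a stage and write $\tau=\tau_i$. Suppose $K_1\ge1$ sources are missing. Let $\mathbf P$ project orthogonally to the true steering vectors of the sources already found.

Each entry of $F$ has a steering vector within $4\pi N\sqrt{\sigma\tau}$ of a true one. Hence $\mu_0(f_k)\le\tau/N$ for the found sources. Also $\mathbf P\boldsymbol\Sigma_0\mathbf P\preceq2\mathbf I$, which is equivalent to $\mathbf P\preceq2\boldsymbol\Sigma_0^{-1}$. Lemma 1 gives
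$$\det(\boldsymbol\Sigma_0^{-1}\boldsymbol\Sigma)\le(e^9/\tau)^{K_1}.$$

Let $\mathbf X$ consist of the steering vectors of the missing sources and of any $j$ candidates. All singular values of $\boldsymbol\Sigma_0^{-1/2}\boldsymbol\Sigma^{1/2}$ are at least one, so this matrix expands volumes of any dimension by at most its determinant. Hadamard's inequality therefore gives
$$\mathrm{vol}^2(\mathbf P\mathbf X)\le\det(\boldsymbol\Sigma_0^{-1}\boldsymbol\Sigma)\,(2\tau/p)^{K_1+j}\le\sigma^{-K_1-j}\tau^j .\tag{A.4}$$

*Near candidates.* Suppose $m$ missing sources each have a candidate at distance in $[\Delta_i,\sigma^2]$. Replacing their derivatives in (A.2) by the corresponding divided differences leaves $s_{\min}\ge\sigma/2$. Thus (A.4) gives
$$\sigma^{2K_1}(\sigma\Delta_i/2)^{2m}\le\sigma^{-K_1-m}\tau^m.$$
Since $\Delta_i^2=\sigma\tau/\omega$, we obtain $m\le K_1/100$.

*Far candidates.* Let $V$ be the span of all $K$ true steering vectors. Choose $j\ge0$ and $\phi_1,\dots,\phi_j\in\mathcal C$ to maximize
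$$\sigma^{-60j}\,\mathrm{vol}\big(\mathbf P_{V^\perp}[\mathbf a(\phi_1),\dots,\mathbf a(\phi_j)]\big).$$
The maximum is at least one. By (A.2) and (A.4), $\sigma^{2K_1+120j}\le\sigma^{-K_1-j}\tau^j$, so $j\le3K_1/(1000\Theta)$. By Lemma 4, at most $0.45K_1$ sources are implicated.

Moreover, every candidate $x$ satisfies a relation with $c_0=1$. To see this, project $\mathbf a(x)$ onto $V+\mathrm{span}\{\mathbf a(\phi_l)\}$. If the residual exceeded $\sigma^{60}$, appending $x$ would increase the maximum. If some $|c_l|$ exceeded one, replacing $\phi_l$ by $x$ would do so. The coefficients of this relation are continuous in $x$.

*Acceptance.* More than half of the missing sources are not implicated and have no candidate at distance in $[\Delta_i,\sigma^2]$. Let $k$ be one of them, and let $\phi$ be the point chosen in the component of $f_k$. Then $|\phi-f_k|<\Delta_i$, and all arcs defining $\mathbf B$ are at distance at least $\sigma^2$ from $f_k$. On these arcs the relations above have $|\alpha_k|<\sigma^3$.

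Suppose $\mathbf u^{\mathsf H}\mathbf B\mathbf u>\sigma^2$. Then $\mathbf z=\mathbf B^{-1}\mathbf a(\phi)$ satisfies $\mathbf z^{\mathsf H}\mathbf B\mathbf z<\sigma^{-2}$. With $c(x)=\mathbf a(x)^{\mathsf H}\mathbf z$, we have
$$\mathbf a(\phi)=\sigma^{120}\mathbf z+\sum_I\operatorname*{avg}_I c(x)\mathbf a(x),\qquad \|\sigma^{120}\mathbf z\|\le\sigma^{59},\qquad \sum_I\operatorname*{avg}_I|c|\le\sigma^{-3/2}.$$
Integrate the relations against $\sigma^2c(x)$, and replace $\mathbf a(\phi)$ by $\mathbf a(f_k)$. The result is a relation with $c_0=0$ and $|\alpha_k|\ge\sigma^2-\sigma^{7/2}$. It implicates $k$, a contradiction.

Hence $\mathbf u^{\mathsf H}\mathbf B\mathbf u\le\sigma^2$. It follows that $|\mathbf u^{\mathsf H}\mathbf a(f_k)|\ge1-2\pi N\omega\sigma^{-59}\ge0.9$, so $\phi$ is accepted by (A.1).

After $S$ stages no source is missing, and all errors are at most $2\omega\le\Delta$. This proves Theorem 1.

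For Corollary 1, the matrix $[\mathbf a(\hat f_k)]_k$ has $s_{\min}\ge\sigma/2$. The least-squares amplitudes therefore have error at most $(2/\sigma)(\eta+4\pi N\omega\|\mathbf b\|_1)$, which gives the claim. ∎

## Appendix B. Proof of Theorem 2

Let $r+q\mathbb Z$ attain $D$, with $q\le N$. Write $f_k=(\psi_k+j_k)/q$. Here $\psi_k\in[0,1)$ and $j_k\in\{0,\dots,q-1\}$ are independent and uniform. By rotation invariance, the variables $\beta_k^{(\ell)}=b_k^{(\ell)}\mathrm e(rf_k)$ are independent of the frequencies.

Condition on all $\psi_k$ and $\beta_k^{(\ell)}$, and on the estimator's own randomness. The noiseless samples in the class are then fixed, and we add no noise to them. On the other $DL$ samples, let the noise round real and imaginary parts to multiples of $\eta$. The data now take at most $(4K/\eta)^{2DL}$ values.

Except with probability $2K^2N\Delta\le1/5$, the $\psi_k$ are more than $2q\Delta$ apart on $\mathbb T$. In that case each output is correct for at most one of the $q^K$ vectors $(j_k)$. Hence
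$$\tfrac12\le\tfrac15+2^{-K}(4K/\eta)^{2DL},$$
which gives the bound. ∎

## Supplementary Material

### I. Two facts about leverage scores

**Averaging.** If the leverage scores of $W$ are at most $\lambda$, then every subspace $U$ satisfies
$$\int_{\mathbb T}\mathrm{tr}(\mathbf P_U\mathbf P_{\mathbf E_xW})\,dx\le\lambda\dim U.\tag{S.1}$$
Indeed, the average of $\mathbf E_x\mathbf P_W\mathbf E_x^{\mathsf H}$ is the diagonal part of $\mathbf P_W$.

**Trimming.** Suppose that deleting any $m$ rows of a matrix of full column rank decreases its Gram determinant by a factor of at most $e^h$. Then we can delete fewer than $m$ rows so that the remaining column space has leverage scores at most $h/m$.

Indeed, deleting a row of score $\lambda$ multiplies the determinant by $1-\lambda$. Rows of score above $h/m$ therefore cannot be deleted $m$ times in succession. This is the outlier-removal idea of [16].

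### II. Proof of Lemma 1

Since $\|\mathbf u_x\|\le1$, (A.1) has two consequences in phase $h$. A point with $\rho(\mathbf u_x)\ge(1-\gamma/9)\sqrt{\theta_h}$ is flagged, and every flagged point has $\rho(\mathbf u_x)^2\ge(1-\gamma)\theta_h$. Note also that scores never increase.

We show by induction that $p_k\mu(f_k)\le\theta_h$ after phase $h$. This holds for $h=0$ because $\theta_0\ge1$. Suppose it fails first at $h$, and let $\mu_*$ be the score at the start of that phase. Then $\mu(f_k)\ge\mu_*(f_k)/(1+\gamma)$ throughout the phase.

Some $x\in\mathcal N$ satisfies $\mathbf a(f_k)=c\,\mathbf a(x)+\mathbf r$, where $c^2=\mu_*(f_k)/\mu_*(x)$ and $\mathbf r^{\mathsf H}\boldsymbol\Sigma^{-1}\mathbf r\le\gamma^2\mu_*(f_k)$ throughout. By Pythagoras' theorem in the inner product defined by $\boldsymbol\Sigma^{-1}$,
$$\rho(\mathbf u_x)^2\ge p_k|\mathbf u_x^{\mathsf H}\mathbf a(f_k)|^2\ge(1-1.1\gamma^2)\,p_k\mu(f_k)\ge(1-\gamma/9)\theta_h .$$
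So $x$ is flagged in every round, and finally $\mu(x)\le1/v_x\le\mu_*(x)/4$. This gives $\mu(f_k)\le(\frac12+\gamma)^2\mu_*(f_k)$, a contradiction.

We turn to the determinant. Step 2 adds at most $\gamma^2H\le2$ to $\log\det\boldsymbol\Sigma$ in total. In a round of Step 3, write the increment as $\boldsymbol\Sigma^{1/2}\mathbf Y\boldsymbol\Sigma^{1/2}$, where $0\preceq\mathbf Y\preceq\gamma\mathbf I$. The log-determinant rises by at most $\mathrm{tr}\,\mathbf Y$. The quantity $\mathrm{tr}(\boldsymbol\Sigma^{-1}\mathbf R)=\sum_kp_k\mu(f_k)$ falls by at least
$$\frac{\mathrm{tr}(\boldsymbol\Sigma^{-1/2}\mathbf R\boldsymbol\Sigma^{-1/2}\mathbf Y)}{1+\gamma}=\frac{\gamma}{1+\gamma}\sum_{x\text{ flagged}}v_x\mu(x)\rho(\mathbf u_x)^2\ge\frac{1-\gamma}{1+\gamma}\,\theta_h\,\mathrm{tr}\,\mathbf Y .$$

Let $\xi_h$ be the value of $p_k\mu(f_k)$ after phase $h$. Since $\xi_{h-1}\le(1+\gamma)\theta_h$ and $\xi_0\le1$,
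$$\sum_h\frac{\xi_{h-1}-\xi_h}{\theta_h}\le(1+\gamma)\int_0^{\xi_0}\frac{d\xi}{\max(\xi,\tau)}\le(1+\gamma)\min\{1/\gamma,\ \mu_0(f_k)/\tau\}.$$
Sum over $k$ and use $(1+\gamma)^2/(1-\gamma)\le1+4\gamma$. ∎

### III. Proof of Lemma 2

**A deletion inequality.** We use Talagrand's induction method [17]. Let $\mathcal A$ be a family of finite multisets that is closed under deletion. Let $d_{\mathcal A}(Y)$ be the number of deletions needed to bring $Y$ into $\mathcal A$. Let $Y_m$ consist of $m$ independent uniform points, and let $Y_m'$ keep each of them with probability $1/2$. We claim that
$$\mathbb E\,2^{d_{\mathcal A}(Y'_m)}\le1/\mathbb P(Y_m\in\mathcal A).\tag{S.2}$$

This is clear for $m=0$. For the inductive step, put $\mathcal A_x=\{Y:Y\cup\{x\}\in\mathcal A\}$. Let $a=\mathbb P(Y_{m-1}\in\mathcal A)$, which we may assume positive, and let $\lambda_x=\mathbb P(Y_{m-1}\in\mathcal A_x)/a\le1$. We have $d_{\mathcal A}(Y\cup\{x\})\le\min\{d_{\mathcal A}(Y)+1,d_{\mathcal A_x}(Y)\}$. Using $\min(2,1/\lambda)\le3-2\lambda$ on $[0,1]$, the left side of (S.2) is at most
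$$\frac{1+\mathbb E\min(2,1/\lambda_x)}{2a}\le\frac{2-\mathbb E\lambda_x}{a}\le\frac1{a\,\mathbb E\lambda_x}.$$
This proves (S.2).

The function $d_{\mathcal A}$ is monotone, and $|Y'_{2K}|\ge K$ with probability at least $1/2$. Consequently,
$$\mathbb P(Y_{2K}\in\mathcal A)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P\big(d_{\mathcal A}(Y_{K-1})\ge s\big)\le2^{2-s}.\tag{S.3}$$

**Two directions survive on a short arc.** Set $s=\lceil5\Lambda\rceil$, $r=2s$ and $x_l=l/(2rN)$ for $0\le l<r$. The matrix $\sqrt N[\mathbf a(x_l)]_l$ is Vandermonde, with nodes at least $1/(rN)$ apart. On any set of at least $r$ rows, its Gram determinant lies in $[(rN)^{-r^2},N^r]$.

Trim fewer than $M/2$ rows, and restrict all vectors to the rest. This can only decrease $s_{\min}$. The column space $W$ now has leverage scores at most $C\Lambda^3/M\le1/(32K)$.

Let $V(Y)=\mathrm{span}\{\mathbf a(y),\dot{\mathbf a}(y):y\in Y\}$ and $\mathcal A=\{Y:\mathrm{tr}(\mathbf P_W\mathbf P_{V(Y)})\le1/4\}$. Translation invariance and (S.1) bound the mean of this trace by $1/8$ for $Y=Y_{2K}$. Thus (S.3) applies.

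Except with probability $4e^{-3\Lambda}$, the space $V=V(Y_{K-1})$ is therefore an orthogonal sum $V'\oplus V''$ with $\|\mathbf P_{V'}\mathbf P_W\|\le1/2$ and $\dim V''\le r-2$. The space $W\cap V''^\perp$ has dimension at least two, and $\|\mathbf P_{V^\perp}\mathbf w\|\ge\|\mathbf w\|/2$ on it.

Put $\mathbf g=\mathbf P_{V^\perp}\mathbf a$. By Lagrange interpolation, unit vectors of $W$ have coefficients at most $e^{C\Lambda^2}$ in the basis $\mathbf a(x_l)$. So the second singular value of $[\mathbf g(x_l)]_l$ is at least $e^{-C\Lambda^2}$. Hence there are $y_0,y_1\in[0,1/(2N)]$ with
$$\|\mathbf g(y_0)\|\ge\epsilon,\qquad \mathrm{dist}(\mathbf g(y_1),\mathbb C\mathbf g(y_0))\ge\epsilon,\qquad \epsilon=e^{-C\Lambda^2}.$$

**From two points to most points.** We use the following form of Cartan's estimate [19, Ch. I, Thm. 11]. Let $\mathbf h$ be a vector-valued trigonometric polynomial of degree at most $2N$ with $\sup\|\mathbf h\|\le1$. Let $0<a,b\le1/2$, and suppose $\|\mathbf h\|\ge a$ somewhere in $I=[0,1/N]$. Then
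$$\|\mathbf h\|\ge\exp\big(-C\log(1/a)\log(1/b)\big)$$
outside a fraction $b$ of $I$. The vector case follows from the scalar case by taking one inner product.

On $I'=[y_0,y_0+\epsilon/(4\pi N)]$ we have $\|\mathbf g\|\ge\epsilon/2$. Apply Cartan's estimate with $b=\epsilon/20$ to the component of $\mathbf g$ orthogonal to $\mathbf g(y_0)$. It shows that the line $\mathbb C\mathbf g(x)$ turns through an angle of at least $e^{-C\Lambda^4}$ on $I'$. Its angular speed is $\|\mathbf g\wedge\dot{\mathbf g}\|/\|\mathbf g\|^2$, so $\|\mathbf g\wedge\dot{\mathbf g}\|\ge e^{-C\Lambda^4}$ somewhere in $I$.

A second application, to $\mathbf g\wedge\dot{\mathbf g}/(2\pi N)$, gives $\|\mathbf g\wedge\dot{\mathbf g}\|\ge e^{-C\Lambda^5}$ outside a fraction $e^{-3\Lambda}$ of $I$.

Fix $k$. After a common translation, we may take $f_k$ uniform on $I$, with the other frequencies independent and uniform on $\mathbb T$. Except with probability $5e^{-3\Lambda}$, each of $\mathbf a(f_k)$ and $\dot{\mathbf a}(f_k)$ is then at distance at least $e^{-C\Lambda^5}$ from the span of all other columns in (A.2). The smallest singular value is at least the least such distance divided by $\sqrt{2K}$. A union bound over $k$ finishes the proof. ∎

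### IV. Proof of Lemma 3

It suffices to prove that
$$u:=\dim U\le D/\Theta^6\quad\Longrightarrow\quad\mathsf m(Z_U)\le1/2.\tag{S.4}$$
Indeed, let $U$ be arbitrary with $z=\mathsf m(Z_U)>0$. By averaging, some $\lceil1/z\rceil\le2/z$ translates $Z_U+\xi_l$ cover measure at least $1-1/e$. They all lie in the ambiguity set of $\sum_l\mathbf E_{\xi_l}U$. Thus (S.4) forces $2\dim U/z>D/\Theta^6$, which is the lemma.

**Step 1: a balanced subarray.** Call a set *primitive* if it lies in no residue class. A primitive set has a primitive subset of size at most $2+\log_2N\le\Theta$, since each added point can at least halve the gcd of the differences. Deleting fewer than $D$ points leaves $\Omega$ primitive. We can therefore extract $B=\lceil D/\Theta\rceil$ disjoint primitive subsets of size at most $\Theta$. Their union has aliasing distance at least $B$.

On this union, trim fewer than $B/2$ of the rows $(1,n)$. Their Gram determinant stays in $[1,N^4]$. We obtain $\Omega'$ with $D(\Omega')>B/2$ and $|\Omega'|\le\Theta B$, on which $\mathrm{span}(1,n)$ has leverage scores at most $C\Theta/B$. Let $\bar n$ and $\varsigma$ be the mean and standard deviation of $\Omega'$. The score of row $n$ is $(1+(n-\bar n)^2/\varsigma^2)/|\Omega'|$, so
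$$d:=\max_{n\in\Omega'}|n-\bar n|\le C\Theta\varsigma.\tag{S.5}$$

Restrict $U$ to $\Omega'$, and let $\mathbf v(x)$ be the unit-norm steering vector on $\Omega'$. The tolerance in the definition of $Z_U$ becomes at most $t=\sqrt N\sigma^3$. Note that $u/B\le\Theta^{-5}$.

**Step 2: a fixed shift is rarely ambiguous.** We claim that, for $|\delta|\ge\sigma^2$ and any subspace $U'$,
$$\mathsf m\{y:\mathrm{dist}(\mathbf v(y),U'+\mathbb C\mathbf v(y+\delta))\le\sigma^{5/2}\}\le C\Theta\dim U'/B.\tag{S.6}$$

First, every primitive $\Gamma\subseteq[N]$ contains $n,n'$ with $|\mathrm e(n\delta)-\mathrm e(n'\delta)|\ge\sigma^2$. Otherwise, for each nonzero difference $g$ of $\Gamma$, the number $g\delta$ is within $\sigma^2/4$ of an integer $m_g$. Then $|g'm_g-gm_{g'}|<1$, so all the ratios $m_g/g$ agree. Their common value is an integer because the differences have gcd one. This gives $|\delta|<\sigma^2$, a contradiction.

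Deleting at most $B/4$ points leaves $\Omega'$ primitive, so the Gram determinant of the rows $(1,\mathrm e(n\delta))$ stays in $[\sigma^4,N^2]$. Trimming gives a primitive $\Gamma\subseteq\Omega'$ on which their column space $W$ has leverage scores at most $C\Theta/B$.

On $\Gamma$, every vector $\mathbf v(y)-c\mathbf v(y+\delta)$ lies in $\mathbf E_yW$ and has norm at least $\sigma^2/(2\sqrt N)$. The event in (S.6) therefore implies $\mathrm{tr}(\mathbf P_{U'|_\Gamma}\mathbf P_{\mathbf E_yW})\ge1/2$. Now apply (S.1).

**Step 3: two good frequencies are rarely confused.** The unit vector $\mathbf v_1(x)=\mathrm{diag}((n-\bar n)/\varsigma)\mathbf v(x)$ is orthogonal to $\mathbf v(x)$. Put
$$\psi(x)^2=\|\mathbf P_U\mathbf v(x)\|^2+\|\mathbf P_U\mathbf v_1(x)\|^2,\qquad Q=\lceil100\Theta\rceil .$$
Call $x$ *good* if $\psi(x)^2\le1/Q$, and *bad* otherwise. By (S.1), $\int\psi^2\le C\Theta^{-4}$, so the bad points have measure at most $C\Theta^{-3}$.

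Let $Z_1$ be the set of good $x$ for which some good $x+\delta$, with $|\delta|\ge\sigma^2$, satisfies
$$\mathrm{dist}(\mathbf v(x),U+\mathbb C\mathbf v(x+\delta))\le9t.$$
By goodness, the optimal coefficient of $\mathbf v(x+\delta)$ has modulus at most $1+1/Q$. We show that $\mathsf m(Z_1)\le1/8$. The difficulty is that $\delta$ depends on $x$. We overcome it by superposing translates of $U$ and following the size of the confusable classes.

Let $U_0=0$ and $U_{l+1}=U_l+\mathbf E_{\xi_l}U$, with $\xi_l$ to be chosen. Let $r_0=9t$ and $r_{l+1}=(1+1/Q)r_l+9t$, so that $5r_Q\le\sigma^{5/2}$. Define
$$\mathcal B_l(y)=\{z:\mathrm{dist}(\mathbf v(y),U_l+\mathbb C\mathbf v(z))\le r_l\},\qquad h_l(y)=\log\mathsf m(\mathcal B_l(y)).$$
These sets increase with $l$ and contain an arc of length $\sigma^4$. Hence $-4\Theta\le h_l\le0$.

Fix $l<Q$, and fix $x\in Z_1$ with its shift $\delta$. Take $\xi_l$ uniform and put $y=x+\xi_l$. By construction,
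$$\mathcal B_{l+1}(y)\supseteq\mathcal B_l(y)\cup\mathcal B_l(y+\delta).$$

Suppose the two sets on the right share a point $z$, and $\|\mathbf P_{U_l^\perp}\mathbf v(y+\delta)\|\ge1/2$. Modulo $U_l$, both $\mathbf v(y)$ and $\mathbf v(y+\delta)$ are within $r_l$ of multiples of $\mathbf v(z)$. These multiples have norm at most $1$ and at least $1/4$, respectively. Hence $\mathrm{dist}(\mathbf v(y),U_l+\mathbb C\mathbf v(y+\delta))\le5r_l$.

By (S.1) and (S.6), the two sets therefore intersect with probability at most $C\Theta Qu/B\le1/2$. The inequality of arithmetic and geometric means gives
$$h_{l+1}(y)\ge\tfrac12\big(h_l(y)+h_l(y+\delta)\big)+\mathbf 1_{\{\text{the sets are disjoint}\}}\log2 .$$
Both $y$ and $y+\delta$ are uniform. So $\mathbb E\,h_{l+1}(x+\xi_l)\ge\int h_l+\frac13$ for $x\in Z_1$. For all other $x$, this expectation is at least $\int h_l$.

Integrating over $x$, we can choose $\xi_l$ with $\int h_{l+1}\ge\int h_l+\mathsf m(Z_1)/3$. After $Q$ steps we conclude that $\mathsf m(Z_1)\le12\Theta/Q\le1/8$.

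**Step 4: bad frequencies imitate few good ones.** Let $x\in Z_U\setminus Z_1$ be good. Its partner $x'$ must be bad. Put $\mathbf g(x)=\mathrm e(-\bar nx)\mathbf P_{U^\perp}\mathbf v(x)$, using a real parameter on each arc.

Divide $\mathbb T$ into $\lceil18d\sqrt Q\rceil$ equal arcs. The function $\psi$ is $9d$-Lipschitz, so $\psi^2\ge1/(4Q)$ on every arc that contains a bad point. There are at most $Cd\,\Theta^{-5/2}$ such arcs.

On each of them, $\mathbf g$ is within $\sigma^6$ of its Taylor polynomial $\mathbf q$ of degree $r=\lceil9\Theta\rceil$. The curve $\mathbf q/\|\mathbf q\|$ has at most $r+1$ pieces. It meets almost every real hyperplane through the origin at most $r$ times. By the spherical Crofton formula its length is at most $\pi r$, so it has a $t$-net of $C\Theta/t$ unit vectors.

The coefficient in the definition of $Z_U$ is at most $\sigma^{-3}$. Hence $\mathrm{dist}(\mathbf g(x),\mathbb C\mathbf w)\le3t$ for one of these net vectors $\mathbf w$.

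Suppose two good points $x$ and $x+h$ outside $Z_1$ satisfy this for the same $\mathbf w$. Then
$$\mathrm{dist}(\mathbf v(x+h),U+\mathbb C\mathbf v(x))\le9t,$$
and the definition of $Z_1$ forces $|h|<\sigma^2$. Taylor's formula gives
$$\big\|\mathrm e(-\bar nh)\mathbf v(x+h)-\mathbf v(x)-2\pi ih\varsigma\,\mathbf v_1(x)\big\|\le2\pi^2h^2d\varsigma.$$
Goodness gives $\mathrm{dist}(\mathbf v_1(x),U+\mathbb C\mathbf v(x))\ge1/2$. Together these imply $|h|\le9t/\varsigma$.

Each net vector thus accounts for measure at most $18t/\varsigma$. By (S.5), the good points of $Z_U\setminus Z_1$ have measure at most
$$Cd\,\Theta^{-5/2}\cdot\frac{\Theta}{t}\cdot\frac t\varsigma\le C\Theta^{-1/2}.$$
Altogether $\mathsf m(Z_U)\le C\Theta^{-3}+\frac18+C\Theta^{-1/2}\le\frac12$, which proves (S.4). ∎

### V. Proof of Lemma 4

**A fixed vector determines its frequencies locally.** Fix a vector $\mathbf z$ and a set $\mathcal I\subseteq[K]$ of size $2m$. Consider the event that (A.2) holds and that some $\boldsymbol\alpha$ satisfies
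$$\Big\|\mathbf z+\sum_k\alpha_k\mathbf a(f_k)\Big\|\le\sigma^{59},\qquad |\alpha_k|\ge\sigma^7/2\quad(k\in\mathcal I).\tag{S.7}$$
We claim that this event has probability at most $\sigma^{96m}$.

Condition on the frequencies outside $\mathcal I$, and divide $\mathbb T^{\mathcal I}$ into cubes of side $\sigma^2$. Take two points $\mathbf f$ and $\mathbf f+\boldsymbol\epsilon$ of the event in one cube, with coefficients $\boldsymbol\alpha$ and $\tilde{\boldsymbol\alpha}$. Subtract their instances of (S.7) and expand at $\mathbf f$. By (A.2),
$$\sigma\,\|(\tilde\alpha_k\epsilon_k)_k\|\le2\sigma^{59}+2\pi^2N^2\sigma^2\sum_k|\tilde\alpha_k\epsilon_k|.$$
Thus $|\epsilon_k|\le8\sigma^{51}$ on $\mathcal I$. The event occupies a fraction at most $(8\sigma^{49})^{2m}\le\sigma^{96m}$ of each cube, as claimed.

**Few disjoint pairs share a relation.** Given $\phi_1,\dots,\phi_j$, join $k\ne k'$ by an edge if some relation has $|\alpha_k|,|\alpha_{k'}|\ge\sigma^7$. Suppose this graph has a matching of $m=6j+1$ edges, with vertex set $\mathcal I$.

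Combine the $m$ relations with independent uniform multipliers from $[K+1]$. Each coordinate in $\mathcal I$ falls below $\sigma^7/2$ with probability at most $1/(K+1)$. Some choice therefore keeps all of them at least that large.

Round the $m$ points $x$, the $j$ points $\phi_l$, and the $j$ combined complex coefficients to mesh $\sigma^{60}$. We obtain (S.7), with $\mathbf z$ described by $m+3j$ rounded real parameters and by $m$ integers in $\{0,\dots,K+1\}$. The number of possible pairs $(\mathbf z,\mathcal I)$ is at most $\sigma^{-61(m+3j)}\le\sigma^{-92m}$.

Take a union bound and sum over $j$. Outside probability $\sigma$, whenever (A.2) holds, every such graph has matching number at most $6j$. It then has a vertex cover $T$ with $|T|\le12j$.

**Few sources lie in an ambiguity set.** Let $U$ be spanned by $u$ steering vectors with frequencies in $\sigma^9\mathbb Z$. Lemma 3 gives $K\mathsf m(Z_U)\le u$. For $u\ge1$, a binomial tail bound shows that more than $10\Theta u$ sources lie in $Z_U$ with probability at most $\sigma^{10u}$. For $u=0$, almost surely none do. There are at most $\sigma^{-9u}$ such spaces. So, outside probability $2\sigma$, the bound $10\Theta u$ holds for all of them.

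**Conclusion.** Round the $\phi_l$ and the $f_k$ with $k\in T$ to $\sigma^9\mathbb Z$. Let $U$ be the span of the resulting $u\le13j$ steering vectors.

Suppose a relation implicates some $k\notin T$. All its other coefficients $\alpha_{k'}$ with $k'\notin T$ are below $\sigma^7$, and $\|\boldsymbol\alpha\|\le(j+2)/\sigma$ by (A.2). Therefore
$$\mathrm{dist}\big(\alpha_k\mathbf a(f_k)+c_0\mathbf a(x),U\big)\le\sigma^6 .$$
Dividing by $\alpha_k$ shows that $f_k\in Z_U$. Hence at most $12j+130\Theta j\le150\Theta j$ sources are implicated. ∎
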